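# Higher-Order Smoothness Accelerates First-Order Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $\min_x\max_y f(x,y)$, where $f$ is $m_x$-strongly convex in $x$, $m_y$-strongly concave in $y$, $L$-smooth in each block, and has interaction constant $L_{xy}\le L$. Let $K=\sqrt{L/m_x+L_{xy}^2/(m_xm_y)+L/m_y}$, and let $R$ be the initial distance to the saddle point. Wang and Li [1] reached accuracy $\epsilon$ with $\tilde O\big((K+\sqrt{LL_{xy}/(m_xm_y)})\ln(R/\epsilon)\big)$ gradients, and Podlipnova et al. [4] recently showed that this is optimal without further assumptions. We show that a Lipschitz bound on any one higher derivative gives a faster rate. If $\nabla^pf$ is $\rho$-Lipschitz for some $p\ge2$, a method that uses only gradients has complexity
$$O\Big(K\ln\frac R\epsilon\Big)+\tilde O\Big(K+\sqrt{\frac{L\hat L}{m_xm_y}}\Big),\qquad \hat L=\min\Big\{L_{xy},\ \sqrt{m_xm_y}\Big(\frac{\rho R^{p-1}}{\sqrt{m_xm_y}}\Big)^{\frac2{3p-1}}\Big\}.$$
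The first term is the optimal rate for quadratics, and the second does not depend on $\epsilon$. For every $p$, we prove that the second term is optimal for deterministic methods up to logarithmic factors.

## 1 Introduction

The subject of this paper is the problem
$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}f(x,y),$$
which describes zero-sum games, Lagrangian duality and robust learning. We take $f$ to be smooth and strongly convex-strongly concave, since other convex-concave settings reduce to this one by regularization.

Zhang et al. [2] proved that even quadratic problems require $\Omega(K\ln(1/\epsilon))$ gradients, where
$$K=\sqrt{\frac L{m_x}+\frac{L_{xy}^2}{m_xm_y}+\frac L{m_y}}.$$
The main theorem of Wang and Li [1] is the upper bound
$$\tilde O\Big(\Big(K+\sqrt{\frac{L\,L_{xy}}{m_xm_y}}\Big)\ln\frac R\epsilon\Big).\tag{1}$$
For quadratics they attained the coefficient $K$ up to a sub-polynomial factor, and they asked whether this extends to general functions. The coefficient $K$ was later attained when $x$ and $y$ are coupled bilinearly [5, 6, 7]. For general coupling, Podlipnova et al. [4] removed the extra logarithms from (1) and proved a matching lower bound.

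Any improvement of (1) must therefore use a further property of $f$. We use a Lipschitz bound $\rho$ on the $p$-th derivative. This places no structural restriction on the coupling, and our algorithm never evaluates that derivative. Our contributions are the following.

1. For every $p\ge2$, we replace $L_{xy}$ in the second term of (1) by the effective interaction $\hat L\le L_{xy}$, and we remove the factor $\ln(R/\epsilon)$ from that term (Theorem 3). The main new tool is a rigidity inequality. It bounds the non-bilinear part of the coupling by the curvature of the two blocks (Lemma 1).
2. When derivatives of all orders are bounded, we obtain $O(K\ln(R/\epsilon))+K(L/m_x)^{o(1)}$. This answers the question of Wang and Li positively for such functions (Corollary 1). We also obtain a faster rate for convex-concave problems (Corollary 2).
3. We prove that deterministic first-order methods cannot avoid the term $\sqrt{L\hat L/(m_xm_y)}$, for any $p$ and any ratio $m_x/m_y$ (Theorem 4).

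Table 1 shows the bounds on an example used in [4].

| Assumption | Gradient complexity | Source |
|---|---|---|
| Lipschitz gradient | $L^{3/4}\ln(1/\epsilon)$ | [1, 4] |
| Lipschitz Hessian | $L^{7/10}+L^{1/2}\ln(1/\epsilon)$ | Theorem 3 |
| Lipschitz third derivative | $L^{5/8}+L^{1/2}\ln(1/\epsilon)$ | Theorem 3 |
| Lipschitz $p$-th derivative | $L^{\frac12+\frac1{3p-1}}+L^{1/2}\ln(1/\epsilon)$ | Theorem 3 |
| Bilinear coupling | $L^{1/2}\ln(1/\epsilon)$ | [2, 5, 6, 7] |

*Table 1: The case $m_x=m_y=R=1$, $L_{xy}=\sqrt L$, $\rho=L$. Powers of $\ln L$ are omitted.*

## 2 Preliminaries

Vectors carry the Euclidean norm, and matrices and tensors the operator norm.

**Definition 1.** Let $p\ge2$ be an integer and $\rho>0$. The class $\mathcal F_p(m_x,m_y,L,L_{xy},\rho)$ consists of the $C^p$ functions $f$ such that $\nabla^pf$ is $\rho$-Lipschitz and, everywhere,
$$m_xI\preceq\nabla^2_{xx}f\preceq LI,\qquad m_yI\preceq-\nabla^2_{yy}f\preceq LI,\qquad\|\nabla^2_{xy}f\|\le L_{xy}.$$

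As observed in [1], rescaling the variables makes the two block smoothness constants equal without changing $K$. We measure $\rho$ and all distances after this rescaling. Exchanging the players gives $m_x\le m_y$. If $L_{xy}>L$, raising $L$ to $L_{xy}$ changes $K$ by a constant factor. We may therefore assume the following.

**Assumption 1.** $f\in\mathcal F_p(m_x,m_y,L,L_{xy},\rho)$ with $0<m_x\le m_y\le L$ and $L_{xy}\le L$.

Write $z=(x,y)$. Let $z^*$ be the saddle point, $z_0$ the starting point, and $R=\|z_0-z^*\|$. The *field* of $f$ is $F=(\nabla_xf,-\nabla_yf)$. We put $\phi(x)=\max_yf(x,y)$ and denote the maximizer by $y^*(x)$. The same symbols are used for auxiliary functions $g$. Define
$$\bar m=\sqrt{m_xm_y},\quad\kappa=\frac{2L}{m_x},\quad\sigma_\mu=\Big(\frac\mu\rho\Big)^{\frac1{p-1}},\quad\hat L(r)=\min\Big\{L_{xy},\ \bar m\Big(\frac{\rho r^{p-1}}{\bar m}\Big)^{\frac2{3p-1}}\Big\}.$$

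The *cost* of an algorithm is its number of gradient evaluations, in exact arithmetic. Algorithms know the parameters of the class. The notation $\tilde O$ hides a constant depending on $p$ and a fixed power of $\ln\kappa$. In Theorem 3 and its corollaries it also hides one factor $\ln(2+\rho R^{p-1}/L)$.

**Definition 2.** A *halving routine* receives a function $g$ and a point $z$, and returns $z'$ with $\|\nabla g(z')\|\le\frac12\|\nabla g(z)\|$. The *radius* of the call is $r=\|\nabla g(z)\|/m_x$, where $m_x$ is the smaller modulus of $g$.

## 3 Related Work

Lin et al. [3] obtained the coefficient $L/\bar m$ up to logarithms, using the accelerated proximal point method [18]. Kovalev and Gasnikov [8] removed those logarithms. The dependence on $L_{xy}$ was refined in [1] and settled in [4]. Better bounds are known when $f$ is given as a separable function plus a convex-concave coupling with small diagonal blocks [4, 5]. We need no such decomposition.

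Methods that evaluate derivatives up to order $p$ solve monotone problems with $\tilde O(\epsilon^{-2/(3p-1)})$ calls [9, 10, 11], and this exponent is optimal for minimax problems too [12]. That line of work is the source of the number $3p-1$ and of the warm start in Section 4.2. Our Lemma 2 is a simple form of the anchored regularization used in [13, 14]. These papers do not bound the number of gradients needed to solve their subproblems.

Nesterov [15] and Antonakopoulos and Wright [14] exploit third-order smoothness with second-order oracles. For gradient methods, higher-order smoothness does not help in convex minimization, where quadratics are the worst case. In nonconvex minimization its benefit is limited [16]. In our setting, each additional order lowers the exponent.

Our local step resembles iterative refinement for $\ell_p$ regression [17], in that its model is accurate only up to constant factors. Our lower bound follows a design principle of [4], described in Section 5.

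## 4 Faster Rates under Smoothness of Order $p$

### 4.1 Bilinear Refinement

We begin with a function $g$ whose two moduli equal $\mu$. Around a point $\bar z=(\bar x,\bar y)$, write
$$g(\bar x+u,\bar y+w)=g(\bar z)+a^Tu+b^Tw+h(u)+u^TBw-k(w)+e(u,w).\tag{2}$$
Here $(a,b)=\nabla g(\bar z)$ and $B=\nabla^2_{xy}g(\bar z)$. The convex functions $h,k\ge0$ are determined by $h(0)=k(0)=0$ and $e(u,0)=e(0,w)=0$. Without the remainder $e$, the coupling would be bilinear.

For $p\ge3$, Taylor's theorem does not make $e$ small at distance $\sigma_\mu$, because the terms of degrees $3,\dots,p$ can be large. However, convexity and concavity force $h$ and $k$ to be large whenever these terms are.

**Lemma 1.** There is a constant $A\ge2$, depending only on $p$, such that for $\|u\|,\|w\|\le\sigma_\mu$ and $|s|,|t|\le2$,
$$|e(su,tw)|\le A|st|\big(h(u)+k(w)\big),\qquad h(su)\le As^2h(u),\qquad k(tw)\le At^2k(w).$$

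We can therefore absorb $e$ by strengthening $h$ and weakening $k$. This gives the model
$$\ell(u,w)=a^Tu+h(2Au)+u^TBw-\tfrac12k(w).\tag{3}$$
Its coupling is bilinear, so the method of [5] solves it. The gradients of $h$ and $k$ come from $\nabla g$, and products with $B$ and $B^T$ come from finite differences (Fact 5).

> **Algorithm 1: Bilinear Refinement (BR).** The input is $g$ and a point $z=(x,y)$ of radius $r$. Let $r_0$ be a small $p$-dependent multiple of $\sigma_\mu$.
>
> - If $r\le r_0$, set $\bar x=x$ and repeat the following two steps $\Theta_p(\ln\kappa)$ times.
>   1. Compute $\bar y\approx y^*(\bar x)$ by accelerated gradient ascent from $y$.
>   2. Compute an approximate saddle point $(u,w)$ of (3), and set $\bar x\gets\bar x+u$.
>
>   Then perform step 1 once more and return $(\bar x,\bar y)$.
> - If $r>r_0$, repeat $\lceil r/r_0\rceil$ times: set $v=(1-\mu r_0/\|F(z)\|)_+F(z)$, and update $z$ by applying the first case to the function with field $F-v$.

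The constants and tolerances are specified in Appendix B, which proves Lemma 1 and the next theorem.

**Theorem 1.** On $\mathcal F_p(\mu,\mu,L,L_{xy},\rho)$, BR is a halving routine of cost
$$\tilde O\Big(\Big(\sqrt{\frac L\mu}+\frac{L_{xy}}\mu\Big)\Big(1+\frac r{\sigma_\mu}\Big)\Big).$$

### 4.2 Predicted Proximal Point

A point close to $z^*$ can still have a large gradient. To benefit from good starting points, we first convert bounds in terms of the radius into bounds in terms of the distance.

Given a halving routine $\mathcal A$, the procedure $\mathrm{Solve}_{\mathcal A}(g,z_0,\delta)$ starts at $z_0$. For $j=\lceil\log_2(L/m_x)\rceil,\dots,1,0$, it applies $\mathcal A$ twice to the function with field
$$F_j(z)=F(z)+(2^j-1)m_x(z-z_0).$$
It then applies $\mathcal A$ to $g$ another $\lceil\log_2(1/\delta)\rceil$ times.

**Lemma 2.** Suppose $\mathcal A$ costs at most $\mathcal C(m_x,m_y,L,r)$, where $\mathcal C$ is nonincreasing in the moduli and nondecreasing in $L$ and $r$. Let $D=\|z_0-z^*\|$ and $0<\delta\le1$. Then $\mathrm{Solve}_{\mathcal A}$ returns $z$ with $\|\nabla g(z)\|\le\delta m_xD$, and hence $\|z-z^*\|\le\delta D$, at cost $O(\ln(\kappa/\delta))\,\mathcal C(m_x,m_y,3L,4D)$. If $m_x=m_y$, it calls $\mathcal A$ only with equal moduli.

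Now consider $2T$ proximal steps of weight $\beta=\mu T$. One gradient descent-ascent step predicts each proximal point with average error $O(r/T^{3/2})$. We choose $T$ so that this error is $O(\sigma_\beta)$, the scale at which BR is efficient.

> **Algorithm 2: Predicted Proximal Point (PPP).** The input is $g$ with moduli $\mu$ and a point $z_0$ of radius $r>0$.
>
> Set $T=\lceil(\rho r^{p-1}/\mu)^{2/(3p-1)}\rceil$ and $\beta=\mu T$. If $\beta>L$, use Proximal Best Response [1]. Otherwise, for $t=0,\dots,2T-1$, set
> $$z_{t+1}=\mathrm{Solve}_{\rm BR}\Big(g+\tfrac\beta2\|x-x_t\|^2-\tfrac\beta2\|y-y_t\|^2,\ \ z_t-\tfrac1\beta F(z_t),\ \ \tfrac1{16\kappa T}\Big).$$
> Return $z_{2T}$.

**Theorem 2.** On $\mathcal F_p(\mu,\mu,L,L_{xy},\rho)$, PPP is a halving routine of cost
$$\tilde O\Big(\sqrt{\frac L\mu}+\frac{L_{xy}}\mu+\sqrt{\frac L\mu}\Big(\frac{\rho r^{p-1}}\mu\Big)^{\frac1{3p-1}}\Big).$$

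Lemma 2 and Theorem 2 are proved in Appendix C.

### 4.3 Proximal Bilinear Refinement

As in [1, 3], we handle unequal moduli by accelerated proximal point on $\phi$. The cost of a subproblem now depends polynomially on its starting distance. We therefore bound the sum of the squared starting distances, in both $x$ and $y$.

> **Algorithm 3: Accelerated PPP.** The input is $g$ and a point $(x_0,y_0)$ of radius $r$.
>
> If $\hat L(r)=L_{xy}$, use Proximal Best Response [1]. Otherwise set $q=\frac12\sqrt{m_x/m_y}$, $N=\lceil q^{-1}\ln(64\kappa^2)\rceil$, $v_0=x_0$, and $\delta=c\kappa^{-6}$ for a small absolute constant $c$. For $t=0,\dots,N-1$:
>
> 1. $\hat x_t=(x_t+qv_t)/(1+q)$;
> 2. $(x_{t+1},y_{t+1})=\mathrm{Solve}_{\rm PPP}\big(g+\frac{m_y}2\|x-\hat x_t\|^2,\ (\hat x_t,y_t),\ \delta\big)$;
> 3. $v_{t+1}=(1-q)v_t+qx_{t+1}+(x_{t+1}-\hat x_t)/(4q)$.
>
> Return $(x_N,y_N)$.

The complete method ends with inexact Newton steps, so that no extra logarithm multiplies $\ln(R/\epsilon)$.

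> **Algorithm 4: Proximal Bilinear Refinement.** Set $\rho_2=3p^2L/\sigma_L$ and $r_1=m_x/(\kappa\rho_2)$.
>
> 1. Run $\mathrm{Solve}(f,z_0,1)$ with Algorithm 3 as the halving routine. Keep applying Algorithm 3 to $f$ until $\|\nabla f(z)\|\le m_xr_1$.
> 2. While $\|\nabla f(z)\|>m_x\epsilon$, move $z$ to the saddle point of the quadratic Taylor model at $z$. Compute that point from gradients, to relative accuracy $1/(4\kappa)$, using Facts 4 and 5.

**Theorem 3.** Under Assumption 1, for $0<\epsilon\le R$, Algorithm 4 returns $z$ with $\|z-z^*\|\le\epsilon$ at cost
$$O\Big(\sqrt{\frac L{m_x}+\frac{L_{xy}^2}{m_xm_y}+\frac L{m_y}}\ \ln\frac R\epsilon\Big)+\tilde O\Big(K+\sqrt{\frac{L\,\hat L(R)}{m_xm_y}}\Big).$$
The constant in the first term is absolute, and the second term does not depend on $\epsilon$. The algorithm does not need to know $R$.

The proof is in Appendix D.

### 4.4 Implications of Theorem 3

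Theorem 3 improves on (1) in two respects. For every finite $\rho$, the coefficient of $\ln(1/\epsilon)$ is that of quadratic problems. In addition, the price of nonlinear coupling is at most
$$\tilde O\Big(\sqrt{L/\bar m}\,\big(\rho R^{p-1}/\bar m\big)^{1/(3p-1)}\Big).\tag{4}$$
As Table 1 shows, this can give a polynomial saving even at constant accuracy.

**Corollary 1.** Fix positive constants $c_2,c_3,\dots$. Suppose Assumption 1 holds for every $p\ge2$ with $\rho=c_pL/R^{p-1}$. Then the gradient complexity is $O(K\ln(R/\epsilon))+K\kappa^{o(1)}$ as $\kappa\to\infty$.

**Corollary 2.** Let $f\in\mathcal F_p(0,0,L,L_{xy},\rho)$, with $L_{xy}\le L$, have a saddle point within a known distance $R$ of $z_0$. For $0<\epsilon\le LR$, a point with $\|\nabla f(z)\|\le\epsilon$ can be found at cost
$$\tilde O\Big(\frac{L_{xy}R}\epsilon+\sqrt{\frac{LR}\epsilon}\Big(1+\Big(\frac{\rho R^p}\epsilon\Big)^{\frac1{3p-1}}\Big)\Big),$$
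where $\kappa=\Theta(LR/\epsilon)$ in the hidden logarithms.

Applied to (1), the same reduction gives the leading term $\sqrt{LL_{xy}}\,R/\epsilon$ in place of $L_{xy}R/\epsilon$. Both corollaries are proved in Appendix E.

## 5 A Matching Lower Bound

Quadratics satisfy the Lipschitz condition on $\nabla^pf$ for all $p$ and $\rho$. The lower bound of [2] therefore accounts for the terms involving $K$ in Theorem 3. The remaining term is $O(K)$ when $\hat L(R)=O(m_y)$. We show that it is necessary in all other cases.

**Theorem 4.** There are an absolute constant $c_0>0$ and constants $c_p,C_p>0$ with the following property. Take parameters as in Assumption 1 and $R>0$ with $\hat L(R)\ge C_pm_y$. Consider a deterministic algorithm that queries $(f,\nabla f)$ at no more than
$$c_p\sqrt{\frac{L\,\hat L(R)}{m_xm_y}}$$
points. In sufficiently high dimension, there is $f\in\mathcal F_p(m_x,m_y,L,L_{xy},\rho)$ with $\|z_0-z^*\|=R$ on which its output $z$ satisfies $\|z-z^*\|\ge c_0R$.

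Following [4], we join distant coordinates of a chain by links whose derivatives in the far variables vanish when those variables are zero. We must also control all higher derivatives. Our instance has $T\asymp\hat L/\bar m$ links. They are smooth at unit scale, while the saddle point has norm of order $T^{3/2}$. This is the same ratio as in Section 4.2. The construction and proof are in Appendix F.

## 6 Conclusion

We determined, up to logarithmic factors, the deterministic gradient complexity of strongly convex-strongly concave problems with a Lipschitz $p$-th derivative. Nonlinear coupling adds only an $\epsilon$-independent term to the quadratic rate, and the exponent $1/(3p-1)$ in this term is sharp.

Several questions remain. Our constant $A(p)$ comes from compactness, and we do not estimate its growth. We also leave open the logarithms in the additive term, lower bounds for randomized methods, and constrained problems.

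## A Some Useful Properties

**Fact 1** (standard; see [1, Appendix A]). The field $F$ is $m_x$-strongly monotone and $2L$-Lipschitz. The map $y^*(\cdot)$ is $L_{xy}/m_y$-Lipschitz. The function $\phi$ has gradient $\nabla_xf(x,y^*(x))$ and is smooth with constant $L+L_{xy}^2/m_y\le\kappa^2m_x$. For all $(x,y)$, we have $\phi(x)-\phi(x^*)\le\|\nabla f(x,y)\|^2/(2m_x)$.

**Fact 2.** For all $x,x'$,
$$\phi(x')\ge\phi(x)+\nabla\phi(x)^T(x'-x)+\tfrac{m_x}2\|x'-x\|^2+\tfrac{m_y}2\|y^*(x')-y^*(x)\|^2.$$
In particular, $\frac{m_x}2\|(x,y^*(x))-z^*\|^2\le\phi(x)-\phi(x^*)$.

*Proof.* Strong concavity gives $\phi(x')\ge f(x',y^*(x))+\frac{m_y}2\|y^*(x')-y^*(x)\|^2$. Now apply strong convexity of $f(\cdot,y^*(x))$. ∎

**Fact 3.** The Hessian $\nabla^2f$ is $\rho_2$-Lipschitz, where $\rho_2=3p^2L/\sigma_L$.

*Proof.* For $p=2$ we have $L/\sigma_L=\rho$. Let $p\ge3$, and let $v,d$ be unit vectors. The function $t\mapsto v^T\nabla^2f(z+td)v$ is bounded by $2L$. On $[-\sigma_L,\sigma_L]$ it is within $\rho\sigma_L^{p-1}=L$ of its Taylor polynomial of degree $p-2$. Markov's inequality for polynomials bounds their common derivative at $0$ by $3Lp^2/\sigma_L$. ∎

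**Fact 4** (known solvers).

(a) [5, Theorem 1] For $f=f_1(x)+x^TBy-f_2(y)$, the duality gap can be reduced from $\epsilon_0$ to $\epsilon$ with $O(K\ln(K\epsilon_0/\epsilon))$ evaluations of $\nabla f_1,\nabla f_2$ and products with $B,B^T$. The method is deterministic. The gap lies between $\frac{m_x}2\|z-z^*\|^2$ and $\kappa^2m_x\|z-z^*\|^2$, so shrinking the distance by a factor $\delta$ takes $O(K\ln(\kappa/\delta))$ such operations.

(b) [1, Theorem 3] Proximal Best Response shrinks the distance by a factor $\delta$ at cost $O\big((K+\sqrt{LL_{xy}}/\bar m)\ln^3\kappa\,\ln(\kappa/\delta)\big)$. With $\delta=1/(2\kappa)$ it is a halving routine.

**Fact 5.** Suppose the matrices in a model solved by Fact 4(a) are blocks of $H=\nabla^2g(\bar z)$, and the solver starts at zero displacement. Then each matrix-vector product can be replaced by one evaluation of $\nabla g$, without changing the order of the cost.

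*Proof.* Every product can be read off from a product with $H$. Orthonormalize the requested vectors as they arrive, obtaining $v_1,v_2,\dots$. Put $h_j=(\nabla g(\bar z+\tau v_j)-\nabla g(\bar z))/\tau$, so that $\|h_j-Hv_j\|\le\rho_2\tau$. For each $i<j$, overwrite the component $v_i^Th_j$ by $v_j^Th_i$. Answer all requests by linearity.

After $M$ requests, the answers are exact for a symmetric matrix $\tilde H$ with $\tilde Hv_j=h_j$. Let $\tilde H$ agree with $H$ as a bilinear form on the orthogonal complement of the $v_j$. Then $\|\tilde H-H\|_F\le\sqrt{2M}\rho_2\tau$.

Let $m$ be the smaller modulus of the model, and choose $\tau$ so that this error is at most $\delta m/4$. The parameters of the perturbed model change $K$ by at most a constant factor. By strong monotonicity, the saddle point moves by at most $\delta/3$ times its norm. Solving the perturbed model to relative accuracy $\delta/3$ therefore suffices. ∎

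Apart from these models, every auxiliary function in our algorithms differs from $f$ by a separable quadratic. It has the same $\rho$ and $L_{xy}$, moduli at least $m_x$, and block smoothness $O(L)$.

## B Proof of Theorem 1

Throughout this appendix, $g$ has moduli $\mu$ and $\sigma=\sigma_\mu$. For a function $G(s,t)$ and $t_0\in\{0,1\}$, define
$$[G]=\max_{[-2,2]^2}\big(|G_{ss}|+|G_{tt}|+|G_{st}-G_{st}(0,0)|\big),\qquad I_{t_0}(G)=\frac14\int_{1/4}^{3/4}\big(G_{ss}(\tau,t_0)-G_{tt}(0,\tau)\big)\,d\tau.$$

**Lemma 3.** There is $A=A(p)\ge2$ such that, whenever $\|u\|,\|w\|\le\sigma$, the function $G(s,t)=g(\bar x+su,\bar y+tw)$ satisfies $[G]\le A\,I_{t_0}(G)$ for $t_0\in\{0,1\}$.

*Proof.* First consider polynomials $P$ of degree at most $p$ with $P_{ss}\ge0\ge P_{tt}$ on $[-2,2]^2$. We claim that $I_{t_0}(P)=0$ implies $P\in\mathcal N:=\mathrm{span}\{1,s,t,st\}$.

If $I_{t_0}(P)=0$, the polynomials $P_{ss}(\cdot,t_0)$ and $P_{tt}(0,\cdot)$ vanish on an interval, and hence identically. These zeros are interior extrema of $P_{ss}$ and $P_{tt}$. Thus $P_{sst}(\cdot,t_0)$ and $P_{stt}(0,\cdot)$ vanish too.

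Subtract an element of $\mathcal N$ so that $P=P_s=P_t=P_{st}=0$ at $(0,t_0)$. The four functions
$$P(\cdot,t_0),\quad P_t(\cdot,t_0),\quad P(0,\cdot),\quad P_s(0,\cdot)$$
are then affine, with zero value and slope at one point. So they vanish. The first two and concavity in $t$ give $P\le0$ on the square. The last two and convexity in $s$ give $P\ge0$. This proves the claim.

Modulo $\mathcal N$, these polynomials form a closed cone in a finite-dimensional space with norm $[\cdot]$. By the claim, $I_{t_0}$ is positive on the elements of unit norm in this cone. Compactness gives $[P]\le A_0I_{t_0}(P)$ with $A_0=A_0(p)$.

Now let $\eta=5\mu(\|u\|^2+\|w\|^2)$. Strong convexity and concavity give $\eta\le40I_{t_0}(G)$. Within distance $3\sigma$ of $\bar z$, the Hessians of $g$ and of its degree-$p$ Taylor polynomial differ by at most $\rho(3\sigma)^{p-1}/(p-1)!\le5\mu$.

Let $P$ be the degree-$p$ Taylor polynomial of $G$ plus $\frac\eta2(s^2-t^2)$. Then $P$ is convex-concave on the square, and every second partial derivative of $G-P$ is at most $2\eta$ in absolute value there. Hence
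$$[G]\le A_0\big(I_{t_0}(G)+\eta/2\big)+8\eta\le(21A_0+320)\,I_{t_0}(G).\qquad∎$$

*Proof of Lemma 1.* We have
$$h(u)+k(w)=\int_0^1(1-\tau)\big(G_{ss}(\tau,0)-G_{tt}(0,\tau)\big)\,d\tau\ge I_0(G),$$
and $e(su,tw)=\int_0^s\int_0^t(G_{st}-G_{st}(0,0))$. Lemma 3 gives the first inequality. For the other two, take $w=0$ or $u=0$ and integrate the bound on $G_{ss}$ or $G_{tt}$ twice. ∎

Fix an integer $j$ with $M:=2^j\ge4A^2$, and put
$$\theta=\min\Big\{\frac1{16A^4},\ \frac1{8(4A)^j}\Big\},\qquad r_0=\frac\sigma{2M}.$$

**Lemma 4.** Suppose $\bar y=y^*(\bar x)$ and $\Delta:=\phi(\bar x)-\phi(x^*)\le2\mu r_0^2$. Let $(\hat u,\hat w)$ be the saddle point of (3). Then $\phi(\bar x+\hat u)\le\phi(\bar x)-\theta\Delta/2$.

*Proof.* Translate so that $\bar z=0$ and $g(0)=0$. Note that $b=0$ in (2). Write $z^*=(u^*,w^*)$. Then $g(z^*)=-\Delta$, and Fact 2 gives $\|z^*\|\le\sigma/M$. The function $\psi(u)=\max_w\ell(u,w)$ is convex, vanishes at $0$, and is minimized by $\hat u$.

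*Step 1: $\psi(\hat u)\le-\theta\Delta/2$.* Let $G(s,t)=g(su^*,tw^*)$. Since $G_t(0,0)=0$ and $G_s(1,1)=0$, passing through the corner $(0,1)$ gives
$$\Delta=G(0,0)-G(1,1)=-\int_0^1(1-\tau)G_{tt}(0,\tau)\,d\tau+\int_0^1\tau\,G_{ss}(\tau,1)\,d\tau\ge I_1(G).$$
So $[G]\le A\Delta$ by Lemma 3. It follows that $h(u^*)\le A\Delta$. Since $G_t(1,1)=0$, it also follows that $G(1,0)\ge-\Delta-A\Delta$. Thus
$$a^Tu^*=G(1,0)-h(u^*)\ge-3A\Delta.\tag{5}$$

Let $\|w\|\le\sigma/M$. Applying Lemma 1 with $t=2$ a total of $j$ times gives $k(Mw)\le(4A)^jk(w)$. Lemma 1 also gives
$$|e(u^*,w)|\le\frac AM\big(h(u^*)+k(Mw)\big)\le\frac\Delta4+(4A)^jk(w),\qquad h(2A\theta u^*)\le4A^4\theta^2\Delta\le\frac{\theta\Delta}4.$$
Since $g(u^*,w)\le-\Delta$ and $h\ge0$, expansion (2) yields
$$a^Tu^*+u^{*T}Bw\le-\tfrac34\Delta+2(4A)^jk(w).$$
Substituting into (3), we get
$$\ell(\theta u^*,w)\le-\tfrac12\theta\Delta-\tfrac14k(w)\qquad\text{for }\|w\|\le\sigma/M.$$
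On the boundary of this ball, $k(w)\ge\mu\sigma^2/(2M^2)\ge\Delta$. There, by (5),
$$\ell(\theta u^*,w)\le-\Delta/4\le-3A\theta\Delta\le\ell(\theta u^*,0).$$
By concavity, the maximum over $w$ is attained in the ball. Hence $\psi(\hat u)\le\psi(\theta u^*)\le-\theta\Delta/2$.

*Step 2: $\phi(\hat u)\le\psi(\hat u)$.* Suppose $\|(u,w)\|\le\sigma/(2A)$. Lemma 1 gives $|e(u,w)|\le\frac12h(2Au)+\frac12k(w)$, and convexity gives $h(u)\le\frac12h(2Au)$. So $g\le\ell$ on this ball.

Consider the continuous path $z_\tau=(\tau\hat u,y^*(\tau\hat u))$ for $\tau\in[0,1]$, which starts at $0$. Whenever $z_\tau$ is in the ball,
$$\phi(\tau\hat u)=g(z_\tau)\le\ell(z_\tau)\le\psi(\tau\hat u)\le0.$$
Fact 2 then gives $\|z_\tau-z^*\|\le\sigma/M$, so $\|z_\tau\|\le2\sigma/M<\sigma/(2A)$. The path therefore never reaches the boundary, and the display holds at $\tau=1$. ∎

*Proof of Theorem 1.* First let $r\le r_0$. For the analysis, choose units and origins so that $\mu=r=1$, $z^*=0$ and $\min\phi=0$. Initially $\phi(\bar x)\le\frac12$ and $\|y\|\le1$. We maintain $\phi(\bar x)\le1$. Let $\xi=c\theta/\kappa^2$ for a small absolute constant $c$.

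Run step 1 until $\|b\|=\|\nabla_yg(\bar z)\|\le\xi$. Since $\|y^*(\bar x)\|\le\sqrt2$, this costs $O(\sqrt\kappa\ln(\kappa/\xi))$. The point $\bar y$ is the exact best response to $\bar x$ for $\tilde g=g-b^Ty$, and $\tilde g$ has the same model (3). By strong concavity and Fact 2, the function $\tilde\phi=\max_y\tilde g$ satisfies
$$|\tilde\phi(x)-\phi(x)|\le\xi\|y^*(x)\|+\xi^2/2\le\xi(1+\phi(x))\qquad\text{for all }x.$$
In particular, $|\min\tilde\phi|\le\xi$ and $\tilde\phi(\bar x)-\min\tilde\phi\le2$. Lemma 4 applies to $\tilde g$ and gives
$$\phi(\bar x+\hat u)\le(1-\theta/2)\,\phi(\bar x)+O(\xi).\tag{6}$$

In step 2, compute $\hat u$ to within $\xi/\kappa^2$. The saddle point of the model has norm at most $2\|a\|=O(\kappa)$. By Facts 4(a) and 5, the cost is $\tilde O(\sqrt{L/\mu}+L_{xy}/\mu)$. Since $\phi$ is $\kappa^2$-smooth and $\|\bar x+\hat u\|=O(1)$, inequality (6) also holds for the computed step.

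For small $c$ the invariant persists, and $O(\theta^{-1}\ln\kappa)$ rounds give $\phi(\bar x)\le1/(32\kappa^2)$. The returned point has norm at most $1/(4\kappa)+\xi\le1/(2\kappa)$. As $F$ is $\kappa$-Lipschitz, its gradient has norm at most $\frac12$.

Now let $r>r_0$, in the original units. Each repetition is a call of radius at most $r_0$. If $\|F(z)\|>\mu r_0$, the new point satisfies
$$\|F(z')\|\le\|v\|+\mu r_0/2=\|F(z)\|-\mu r_0/2.$$
Otherwise $v=0$ and $\|F(z)\|$ is halved. So $\lceil r/r_0\rceil$ repetitions suffice. ∎

## C Proof of Theorem 2

*Proof of Lemma 2.* The field $F_j$ has smaller modulus $m_j=2^jm_x$ and block smoothness at most $3L$. Let $z_j^*$ be its zero. Monotonicity of $F$ gives $\langle z_0-z_j^*,z_j^*-z^*\rangle\ge0$, and hence $\|z_j^*-z_0\|\le D$.

We claim that $\|F_j(z)\|\le4m_jD$ at the start of stage $j$. At the first stage this follows from $\|F(z_0)\|\le2LD$. After two halvings, $\|F_j(z)\|\le m_jD$, so $\|z-z_0\|\le2D$. Then
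$$\|F_{j-1}(z)\|\le m_jD+2m_{j-1}D=4m_{j-1}D,$$
which proves the claim. Thus every call has radius at most $4D$, and stage $0$ ends with $\|F(z)\|\le m_xD$. The remaining halvings give the stated accuracy. ∎

*Proof of Theorem 2.* It suffices to bound the cost by $\tilde O(\sqrt{LT/\mu}+L_{xy}/\mu)$. If $\beta>L$, Fact 4(b) gives $\tilde O(L/\mu)$, which is enough. Assume $\beta\le L$.

The resolvent $J=(I+F/\beta)^{-1}$ is nonexpansive. Consider the exact trajectory $\zeta_0=z_0$, $\zeta_{t+1}=J\zeta_t$, and put $d_t=F(\zeta_t)/\beta$. Then $\zeta_t-\zeta_{t+1}=d_{t+1}$ and $\|d_0\|=r/T$. Strong monotonicity gives $\langle d_t-d_{t+1},d_{t+1}\rangle\ge\|d_{t+1}\|^2/T$. Therefore
$$\|d_{t+1}\|\le\frac{\|d_t\|}{1+1/T},\qquad\|d_t-d_{t+1}\|^2\le\|d_t\|^2-\|d_{t+1}\|^2.$$
The first inequality gives $\|F(\zeta_{2T})\|\le\mu r/4$. The second, with Cauchy–Schwarz, gives $\sum_{t<2T}\|d_t-d_{t+1}\|\le r\sqrt{2/T}$.

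Let $D_t=\|z_t-F(z_t)/\beta-Jz_t\|$ be the starting distance of call $t$, and let $S=\sum_{t<2T}D_t$. Put $\delta=1/(16\kappa T)$. By Lemma 2 and nonexpansiveness, $\|z_t-\zeta_t\|\le\delta S$ for all $t\le 2T$. The map $I-F/\beta-J$ is $2\kappa$-Lipschitz, so
$$D_t\le\|d_t-d_{t+1}\|+2\kappa\delta S.$$
Summing gives $S\le r\sqrt{2/T}+S/4$, so $S\le2r/\sqrt T$. Hence
$$\|F(z_{2T})\|\le\mu r/4+\mu\kappa\delta S\le\mu r/2.$$

The choice of $T$ means that $\rho r^{p-1}\le\beta T^{3(p-1)/2}$, that is, $\sigma_\beta\ge r/T^{3/2}$. So $S/\sigma_\beta\le2T$. By Theorem 1 and Lemma 2, the total cost is
$$\tilde O\Big(\Big(\sqrt{\frac L\beta}+\frac{L_{xy}}\beta\Big)\Big(2T+\frac S{\sigma_\beta}\Big)\Big)=\tilde O\Big(\sqrt{\frac{LT}\mu}+\frac{L_{xy}}\mu\Big).\qquad∎$$

## D Proof of Theorem 3

**Lemma 5.** Algorithm 3 is a halving routine of cost $\tilde O\big(K+\sqrt{L\hat L(r)}/\bar m\big)$.

*Proof.* If $\hat L(r)=L_{xy}$, this is Fact 4(b). Otherwise normalize so that $m_x=r=1$, $z^*=0$ and $\min\phi=0$. Then $m_y=1/(4q^2)$ and $1/\kappa\le q\le1/2$. Put
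$$\Phi_t=\phi(x_t)+\tfrac12\|v_t\|^2,\qquad\varepsilon_t=\|y_t-y^*(x_t)\|.$$
Fact 1 and strong concavity give $\Phi_0\le1$ and $\varepsilon_0\le4q^2\le1$.

*An exact step.* Let $x^+,y^+,v^+,\Phi^+$ be the results of step $t$ when its subproblem is solved exactly. Then $y^+=y^*(x^+)$, and
$$d:=\nabla\phi(x^+)=m_y(\hat x_t-x^+),\qquad v^+=(1-q)v_t+qx^+-qd.$$
Convexity of the squared norm gives
$$\tfrac12\|v^+\|^2\le\tfrac{1-q}2\|v_t\|^2+\tfrac q2\|x^+\|^2-q\,d^Tx^+-q(1-q)\,d^T(v_t-x^+)+\tfrac{q^2}2\|d\|^2.$$
Apply Fact 2 at $x^+$, with $x'=x_t$ and with $x'=0$, and average with weights $1-q$ and $q$:
$$\phi(x^+)\le(1-q)\Big(\phi(x_t)-d^T(x_t-x^+)-\tfrac{m_y}2\|y^*(x_t)-y^+\|^2\Big)+q\,d^Tx^+-\tfrac q2\|x^+\|^2.$$
Add the two inequalities and use $x_t+qv_t=(1+q)\hat x_t$. The terms containing $d$ sum to $-(1-q^2-\frac18)m_y\|\hat x_t-x^+\|^2$. Hence
$$\Phi^+\le(1-q)\Phi_t-\tfrac{m_y}4P_t,\qquad P_t:=\|\hat x_t-x^+\|^2+\|y^*(x_t)-y^+\|^2.$$

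*Errors.* Suppose $\Phi_t\le1$ and $\varepsilon_t\le1$. The starting distance of call $t$ satisfies $D_t\le\sqrt{P_t}+\varepsilon_t\le3$, so the call has error at most $3\delta$. Also $\|x^+\|,\|v^+\|\le\sqrt2$. By Fact 1,
$$\Phi_{t+1}\le(1-q)\Phi_t-\tfrac{m_y}4P_t+O(\kappa^2\delta),\qquad\varepsilon_{t+1}=O(\kappa\delta).$$
For $\delta=c\kappa^{-6}$ with $c$ small, both assumptions persist. We get $\Phi_N\le1/(32\kappa^2)$ and $\varepsilon_N\le1/(4\kappa)$. By Fact 2, $\|(x_N,y_N)\|\le1/(2\kappa)$, so the gradient is halved. Summing the recursion also gives $\sum_tP_t=O(q^2)$, and thus $\sum_tD_t^2=O(q^2)$.

*Cost.* Return to the original units, and let $\alpha=1/(3p-1)$. Since $N\ge1/q$, the mean of $D_t^2$ is $O(q^3r^2)$. By Theorem 2, Lemma 2 and Jensen's inequality, the cost is
$$\tilde O\Big(\frac1q\Big[\sqrt{\frac L{m_y}}+\frac{L_{xy}}{m_y}+\sqrt{\frac L{m_y}}\Big(\frac{\rho\,(q^{3/2}r)^{p-1}}{m_y}\Big)^\alpha\Big]\Big).$$
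The first two terms contribute $\tilde O(K)$. In the third, substitute $m_y=\bar m/(2q)$. The exponent of $q$ becomes $-1+\frac12+\alpha\cdot\frac{3p-1}2=0$. What remains is
$$\sqrt{L/\bar m}\,(\rho r^{p-1}/\bar m)^\alpha=\sqrt{L\hat L(r)}/\bar m.\qquad∎$$

*Proof of Theorem 3.* The bound in Lemma 5 has the monotonicity required by Lemma 2. The first phase makes $O(\ln\kappa+\ln(2+R/r_1))$ calls of radius at most $4R$, and
$$R/r_1\le2p^2\kappa^2(\rho R^{p-1}/L)^{1/(p-1)}.$$
Since $\hat L(4R)\le4\hat L(R)$, this phase costs $\tilde O(K+\sqrt{L\hat L(R)}/\bar m)$. It ends within distance $\min\{R,r_1\}$ of $z^*$.

In the second phase, let $D=\|z-z^*\|\le r_1$. By Fact 3 and $\|\nabla F(z)^{-1}\|\le1/m_x$, the exact Newton point is within $\rho_2D^2/(2m_x)\le D/(2\kappa)$ of $z^*$. It is therefore within $2D$ of $z$, and the computed point is within $D/\kappa$ of $z^*$.

A quadratic model has bilinear coupling, so each step costs $O(K\ln\kappa)$ by Facts 4(a) and 5. The stopping test holds once $D\le\epsilon/\kappa$, which takes at most $2+\ln(R/\epsilon)/\ln\kappa$ steps. Whenever the test holds, $\|z-z^*\|\le\epsilon$. The second phase thus costs $O(K\ln\kappa+K\ln(R/\epsilon))$. ∎

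## E Implications of Theorem 3

*Proof of Corollary 1.* We have $\sqrt{L/\bar m}\le K$ and $\rho R^{p-1}/\bar m\le c_p\kappa$. By (4), for each fixed $p$ the additive term is at most $C(p,c_p)\,K\kappa^{1/(3p-1)}\ln^{O(1)}\kappa$. Choosing the best $p$ for each $\kappa$ gives $K\kappa^{o(1)}$. The constant in the term $O(K\ln(R/\epsilon))$ does not depend on $p$. ∎

*Proof of Corollary 2.* Let $m=\epsilon/(2R)$, and let $z_m$ be the zero of $F(z)+m(z-z_0)$. As in the proof of Lemma 2, $\|z_m-z_0\|\le R$, so $\|F(z_m)\|\le\epsilon/2$. It suffices to find a point within $\epsilon/(4L)$ of $z_m$. Theorem 3 with $m_x=m_y=m$ does so at the stated cost. ∎

## F Proof of Theorem 4

We take $z_0=0$.

**The link.** Fix a smooth $\omega:\mathbb R\to[0,1]$ with $\omega=0$ on $(-\infty,0]$ and $\omega(t)+\omega(2-t)=1$. Let $\Psi''=\omega$, with $\Psi=0$ on $(-\infty,0]$. All derivatives of $\Psi$ of order at least two are bounded. Moreover,
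$$\Psi'(t)-\Psi'(2-t)=t-1,\tag{7}$$
because both sides have derivative $1$ and vanish at $t=1$. For real $X,Y,X',Y'$, put $\tau=(X-X')-(Y-Y')$ and
$$W=X(Y'-Y)-Y'+\tfrac12(Y-Y')^2+\Psi(2-\tau)-2\Psi(\tau)+\Psi(\tau-X')-\Psi(2-\tau-Y').$$

**Lemma 6.**

(a) $W+\frac32(X-X')^2-\frac32(Y-Y')^2$ is convex in $(X,X')$ and concave in $(Y,Y')$.

(b) If $X'=Y'=0$, then $\partial_{X'}W=\partial_{Y'}W=0$. Also $\nabla W(0)=0$.

*Proof.* (a) For fixed $(Y,Y')$, the only nonconvex terms are $-2\Psi(\tau)-\Psi(2-\tau-Y')$. They form a function of $X-X'$ with second derivative at least $-3$. For fixed $(X,X')$, the only nonconcave terms are $\frac12(Y-Y')^2+\Psi(2-\tau)+\Psi(\tau-X')$. They form a function of $Y-Y'$ with second derivative at most $3$.

(b) At $X'=Y'=0$,
$$\partial_{X'}W=\Psi'(2-\tau)+2\Psi'(\tau)-2\Psi'(\tau)-\Psi'(2-\tau)=0,$$
and $\partial_{Y'}W=\tau-1+\Psi'(2-\tau)-\Psi'(\tau)=0$ by (7). Finally, $W(X,Y,0,0)=-XY+\frac12Y^2-\Psi(X-Y)$ has zero gradient at the origin. ∎

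**The chain.** Let $\beta=c\hat L(R)$, where $c=c(p)$ is small. Put
$$\mu_x=\frac{m_x}\beta,\qquad\mu_y=\frac{m_y}\beta,\qquad T=\Big\lfloor\frac1{4\sqrt{\mu_x\mu_y}}\Big\rfloor,\qquad n=\Big\lfloor\sqrt{\frac L{100\beta}}\Big\rfloor\ge2.$$
By taking $C_p$ large, we make $\mu_y$ smaller than any required absolute constant. Then $T$ is large, and
$$\tfrac1{64}\le\mu_x\mu_yT^2\le\tfrac1{16},\qquad\mu_xT\le\tfrac14,\qquad1/\mu_y\le8T.\tag{8}$$

Let $x,y\in\mathbb R^{nT+1}$ be indexed from $0$. Call $X_i=x_{ni}$ and $Y_i=y_{ni}$, for $0\le i\le T$, the *nodes*. Let $\tilde x$ be $x$ with its node coordinates divided by $\sqrt n$, and set
$$Q(x)=\frac{n^2}2\sum_{j=1}^{nT}(\tilde x_j-\tilde x_{j-1})^2.$$
Write $\mathrm DX=(X_i-X_{i+1})_{i<T}$. Cauchy–Schwarz gives $Q(x)\ge\frac12\|\mathrm DX\|^2$, with equality when $\tilde x$ is linear between nodes. Also $\nabla^2Q\preceq4n^2I$. With $\lambda$ to be chosen below, define
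$$f_0=\sum_{i<T}W(X_i,Y_i,X_{i+1},Y_{i+1})+5Q(x)-5Q(y)+\frac{\mu_x}2\|x\|^2-\frac{\mu_y}2\|y\|^2+\lambda Y_0.$$

By Lemma 6(a), $f_0$ has moduli $\mu_x,\mu_y$. Each node lies in at most two links. So the diagonal Hessian blocks have norm at most $20n^2+O(1)$, and the mixed block has norm $O(1)$. For the same reason, $|\nabla^{p+1}f_0[v,\dots,v]|\le O_p(1)\sum_j|v_j|^{p+1}\le O_p(1)\|v\|^{p+1}$. Thus $\nabla^pf_0$ is $O_p(1)$-Lipschitz.

Lemma 6(b) and the tridiagonal form of $Q$ give the chain property:
$$x_j=y_j=0\ \text{ for all }j\ge k\quad\Longrightarrow\quad\partial_{x_j}f_0=\partial_{y_j}f_0=0\ \text{ for all }j>k.\tag{9}$$

**Lemma 7.** For a suitable $\lambda$, the saddle point $z^\circ$ of $f_0$, with nodes $X^\circ,Y^\circ$, satisfies $\|z^\circ\|^2=O(T^3)$ and $\sum_{i\ge T/2}(X_i^\circ)^2=\Omega(T^3)$. The implied constants are absolute.

*Proof.* We first eliminate the coordinates between consecutive nodes $X,X'$. Minimizing the corresponding terms of $5Q(x)+\frac{\mu_x}2\|x\|^2$ over these coordinates leaves a symmetric quadratic form
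$$\tfrac{\gamma_x}2(X-X')^2+\tfrac\nu4(X^2+X'^2).$$
The lower bound on $Q$ and linear interpolation show that its value lies in $[0,\mu_x/2]$ at $(1,1)$, and in $[10,10+\mu_x/2]$ at $(1,-1)$. So $0\le\nu\le\mu_x$ and $4\le\gamma_x\le6$. The minimizing coordinates have absolute value at most $\max\{|X|,|X'|\}/\sqrt n$, since clipping them to this range increases no term.

The same argument applies to $y$. Hence $\|z^\circ\|^2\le3\|(X^\circ,Y^\circ)\|^2$, and $(X^\circ,Y^\circ)$ is the saddle point of
$$\bar f=\sum_{i<T}W(X_i,Y_i,X_{i+1},Y_{i+1})+\frac{\gamma_x}2\|\mathrm DX\|^2-\frac{\gamma_y}2\|\mathrm DY\|^2+\frac12\sum_i(a_iX_i^2-b_iY_i^2)+\lambda Y_0.$$
Here $\gamma_x,\gamma_y\in[4,6]$, $a_i\in[\mu_x,2\mu_x]$ and $b_i\in[\mu_y,2\mu_y]$. None of these coefficients depends on $\lambda$.

Next we construct an approximate saddle point. Set $\bar X_T=5$, $\bar Y_T=1/\mu_y$, and
$$\bar X_{i-1}=\bar X_i+1+b_i\bar Y_i,\qquad\bar Y_{i-1}=\bar Y_i+a_{i-1}\bar X_{i-1},\qquad\lambda=\bar X_0+b_0\bar Y_0.$$
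Backward induction gives
$$1/\mu_y\le\bar Y_i\le2/\mu_y,\qquad2\le\bar X_{i-1}-\bar X_i\le5,\qquad0\le\bar Y_{i-1}-\bar Y_i\le12\mu_xT\le3.$$
Indeed, the first bound implies the second. The second gives $\bar X_{i-1}\le6T$, and hence the third. By (8), the total increase of $\bar Y$ is then at most $12\mu_xT^2\le1/\mu_y$, which closes the induction.

At $(\bar X,\bar Y)$, every link has $\tau\in[-1,5]$, $X'\ge5$ and $Y'\ge3$. So the last two terms of $W$ have zero gradient there. By the recursion, the function
$$\sum_{i<T}\big(X_i(Y_{i+1}-Y_i)-Y_{i+1}\big)+\frac12\sum_i(a_iX_i^2-b_iY_i^2)+\lambda Y_0$$
has only two nonzero partial derivatives there: $5a_T$ in $X_T$, and $5$ in $Y_T$. Every other term of $\bar f$ depends only on the two differences across one link, and has gradient $O(1)$ in them.

Let $U=\bar X-X^\circ$, $V=\bar Y-Y^\circ$, and
$$\mathcal E=\mu_x\|U\|^2+\mu_y\|V\|^2+\|\mathrm DU\|^2+\|\mathrm DV\|^2.$$
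By Lemma 6(a) and $\gamma_x,\gamma_y\ge4$, the field of $\bar f$ is $1$-strongly monotone with respect to this quadratic form. Thus
$$\mathcal E\le\nabla_X\bar f(\bar X,\bar Y)^TU-\nabla_Y\bar f(\bar X,\bar Y)^TV\le10\mu_x|U_T|+5|V_T|+O(\sqrt T)\big(\|\mathrm DU\|+\|\mathrm DV\|\big).$$
By (8), the right side is $O(\sqrt{T\mathcal E})$. So $\mathcal E=O(T)$, and
$$\|(U,V)\|^2\le\mathcal E/\mu_x=O(\mu_yT^3).$$
Finally, $2(T-i)\le\bar X_i\le6T$ and $0\le\bar Y_i\le16T$. Both claims follow once $\mu_y$ is below a sufficiently small absolute constant. ∎

**Scaling.** Let $s=R/\|z^\circ\|$ and $f_1(z)=\beta s^2f_0(z/s)$. This function has moduli $m_x,m_y$, and its saddle point has norm $R$. For small $c$, its block smoothness is at most $L/5+O(\beta)\le L$, and its interaction constant is $O(\beta)\le L_{xy}$.

By Lemma 7 and $T\le\beta/\bar m$, the Lipschitz constant of $\nabla^pf_1$ is at most
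$$O_p(1)\,\beta s^{1-p}\le O_p(1)\,\bar m\,(\beta/\bar m)^{\frac{3p-1}2}R^{1-p}\le O_p(1)\,c^{\frac{3p-1}2}\rho\le\rho,$$
again for small $c$. So $f_1\in\mathcal F_p(m_x,m_y,L,L_{xy},\rho)$.

**Arbitrary queries.** We use the classical resisting oracle [19]. Let $\mathbf U,\mathbf V$ have orthonormal columns $u_j,v_j$, for $0\le j\le nT$, in dimension $2(nT+1)$. Define
$$f(x,y)=f_1(\mathbf U^Tx,\mathbf V^Ty)+\frac{m_x}2\|(I-\mathbf U\mathbf U^T)x\|^2-\frac{m_y}2\|(I-\mathbf V\mathbf V^T)y\|^2.$$
This function is in the same class, and $\|z^*\|=R$.

Number the queries from $0$. After seeing query $k$, choose $u_k$ and $v_k$ orthogonal to the earlier columns and to the corresponding blocks of queries $0,\dots,k$. All later columns will also be orthogonal to these queries. By (9), the answer to query $k$ depends only on columns $0,\dots,k$. The answers are therefore consistent with the final function.

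Suppose the algorithm makes $k_0\le nT/2$ queries. Choose all remaining columns orthogonal to the queries and to the output $z$. The output then has zero coordinates at every node $i\ge T/2$. By Lemma 7,
$$\|z-z^*\|\ge s\Big(\sum_{i\ge T/2}(X_i^\circ)^2\Big)^{1/2}\ge c_0R.$$
Since
$$\frac{nT}2=\Omega\Big(\sqrt{\frac L\beta}\cdot\frac\beta{\bar m}\Big)=\Omega_p\Big(\sqrt{\frac{L\,\hat L(R)}{m_xm_y}}\Big),$$
Theorem 4 follows. ∎
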